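# Beyond Optimal Stopping: A Converse to the Hilbert Space Theory, an Algorithm for Any Number of Modes, and a Statistical Query Lower Bound for Three Modes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis and Van Roy showed that optimal stopping problems can be solved from a simulated trajectory, with an error controlled by how well a given basis fits the optimal value function. They left open how far their Hilbert space argument extends. We study discounted problems in which one controller, or two opposing players, move among finitely many modes while an uncontrolled stationary Markov process determines the payoffs. Rewards and basis functions are bounded.

For this class we prove a dichotomy. If no two modes can reach each other and also a third, the Hilbert space argument works at every discount factor. Otherwise the argument fails, and every statistical query algorithm that examines short windows of the trajectory is inefficient. With $K$ basis functions, its worst-case cost exceeds any fixed power of $K$ once the discount factor is close enough to one, even when the basis represents the optimal values exactly. The same lower bound holds for a single controller with three modes, when the basis represents the differences between the values of the modes.

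We also give an algorithm for any number of modes. It satisfies an error bound of the same kind as theirs, in a higher $L_p$ norm. Its cost is polynomial for each fixed discount factor and number of modes.

## 1 Introduction

Many decision problems have a large state that cannot be influenced and a small state that can. A power plant is run at one of a few levels while prices evolve. A contract is continued, converted or cancelled while markets move. We call the small state the *mode*. Optimal stopping has two modes, running and stopped.

Tsitsiklis and Van Roy (1997) observed that the dynamic programming operator of a stopping problem is a contraction in the $L_2$ space of the stationary distribution. It can therefore be combined with least-squares projection onto an arbitrary basis. Their algorithm needs only one trajectory, and its error bound asks only that the basis fit the optimal value function. They sketched an extension to two-player stopping games and noted that the breadth of the argument was unknown. They also hoped that it would lead to methods for broader classes of control problems.

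We address both points for discounted problems with finitely many modes, bounded rewards, and bounded basis functions.

- **The reach of the argument (Theorem 1).** We classify problems, zero-sum games included, by which modes can be reached from which. The Hilbert space argument works at all discount factors exactly when no two modes reach each other and a third. These are also exactly the cases in which some statistical query algorithm has cost $O(K^c)$, with $c$ independent of the discount factor.
- **An algorithm beyond that reach (Theorem 2).** We replace projection by a calibration step. This gives an error bound in terms of the best $L_p$ fit, for any number $m$ of modes and any discount factor $\alpha$. The exponent of $K$ in the cost is $O(\log m/(1-\alpha))$.
- **The exponent must diverge (Theorem 3).** With three modes, no statistical query algorithm on short windows has an exponent that stays bounded as $\alpha\to1$. For games this holds when the optimal values lie in the span of the basis. For a single controller it holds when their differences do, an assumption that suffices for an efficient algorithm with two modes.

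A statistical query algorithm is one that uses its data only through approximate averages (Kearns, 1998). This describes the batch forms of temporal-difference learning, regression Monte Carlo, and gradient training of nonlinear architectures. Within this model our lower bound needs no complexity assumption.

Among earlier results, Bhandari et al. (2018) give finite-time bounds for the stopping algorithm. Convergence conditions for Q-learning on more general problems restrict the basis or the sampling distribution (Melo et al., 2008; Lee and Lim, 2026). Counterexamples such as that of Baird (1995) concern particular algorithms. Regression methods are used for optimal switching (Carmona and Ludkovski, 2008) and for other models with exogenous dynamics (Liang et al., 2026). The standard general bounds for fitted value iteration, however, require the basis to fit the intermediate iterates as well (Munos and Szepesvári, 2008).

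The closest positive result is that of Xie and Jiang (2021). Under a strong coverage condition they need only a good fit to the optimal values. Their method compares candidate functions in pairs, which takes time exponential in $K$. Lower bounds for linear optimal values were proved by Weisz et al. (2021), Wang et al. (2021) and Kane et al. (2022). In those constructions the decisions move the state, and the difficulty lies in exploring it or in data that cover it poorly. Here the decisions affect only a variable with three values, and one trajectory serves to evaluate every policy.

Section 2 formulates the problem, and Section 3 states the dichotomy. Section 4 develops the algorithm, and Section 5 proves the lower bound.

## 2 Problems with Finitely Many Modes

Let $x_0,x_1,\ldots$ be a Markov process on a measurable space, and let the modes be $1,\ldots,m$, with $m\ge2$. A problem consists of this process, a discount factor $\alpha$, a reward function $g(x)\in\mathbb R^m$, and a *decision operator* $h(x,\cdot):\mathbb R^m\to\mathbb R^m$. If $q_k$ is the value of proceeding in mode $k$, then $h_j(x,q)$ is the value of arriving in mode $j$, before the current decision is made. All functions are taken to be measurable. We seek the fixed point $Q^*$ of

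$$(FQ)(x)=g(x)+\alpha E\big[h(x_1,Q(x_1))\mid x_0=x\big].$$

In a *switching problem*, the controller observes $x_t$, moves from mode $j$ to mode $k$ for a fee $c_{jk}(x_t)\in[-1,\infty]$, and collects $g_k(x_t)$. With $c_{jj}=0$, we have

$$h_j(x,q)=\max_k\{q_k-c_{jk}(x)\}.$$

The value of a policy is its expected discounted reward net of fees, from a stationary initial state and an independent, uniformly random initial mode. Optimal stopping is the case $m=2$, with $g_2=0$ and $c_{21}=\infty$. Zero-sum games arise when some of the maxima are replaced by minima.

Adding the same number to every $q_k$ changes no decision. We therefore measure errors by

$$\operatorname{osc}(q)=\max_jq_j-\min_jq_j,\qquad [Q]_p=\big(E[\operatorname{osc}(Q(x_0))^p]\big)^{1/p}.$$

Given basis functions $\phi_1,\ldots,\phi_K$ and weights $r(k)\in\mathbb R^m$, let

$$\Phi r=\sum_k\phi_kr(k),\qquad \|r\|=\sum_k\|r(k)\|_\infty.$$

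A problem is *$B$-realizable* if $[\Phi r-Q^*]_1=0$ for some $r$ with $\|r\|\le B$. In that case the basis represents every difference $Q_j^*-Q_k^*$. Let $\Pi$ denote least-squares projection onto the span of the basis, under the law of $x_0$, applied to each mode. The *projected equation* is

$$[\Pi F\Phi r-\Phi r]_1=0. \tag{1}$$

We identify two solutions $r$ and $r'$ if $[\Phi r-\Phi r']_1=0$.

A *statistical query algorithm* knows $g$, $h$, $\alpha$ and the basis, but not the transition kernel. It has a window length $\ell$ and a tolerance $\tau$. It submits at most $M$ functions $f$ with values in $[-1,1]$, chosen adaptively and possibly at random. For each it receives a number within $\tau$ of $E[f(x_0,\ldots,x_{\ell-1})]$. It must work whichever such numbers are returned. Its *cost* is $M/\tau^2$.

The cost corresponds to simulation length. Suppose that, from any state, the law of $x_s$ is within $1/4$ of the stationary law in total variation. Windows separated by a logarithmic multiple of $s$ are then nearly independent. By Hoeffding's inequality, all queries can be answered with high probability from one trajectory of length $(s+\ell)M/\tau^2$, up to logarithmic factors.

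## 3 The Reach of the Hilbert Space Theory

### 3.1 Assumptions and Main Result

**Assumption 1** *The process $\{x_t\}$ is Markov, stationary, and unaffected by the decisions. The discount factor lies in $(0,1)$.*

The next assumption lists the properties of $h$ that we use. Switching problems and zero-sum games have these properties once their payoffs are bounded and scaled.

**Assumption 2** *(a) The map $h(x,\cdot)$ is nondecreasing, and $h(x,q+c\mathbf 1)=h(x,q)+c\mathbf 1$ for every scalar $c$.*
*(b) For all $x$, $\|g(x)\|_\infty\le1$ and $\|h(x,0)\|_\infty\le1$.*

**Assumption 3** *The basis functions take values in $[-1,1]$.*

A *structure* assigns to each mode $j$ the set $R(j)$ of modes that it reaches. We require that $j\in R(j)$, and that $R(k)\subset R(j)$ whenever $k\in R(j)$. A problem *has* this structure if each $h_j(x,q)$ depends only on those $q_k$ with $k\in R(j)$.

A structure is *simple* if there are no two distinct modes that reach each other and also reach a third. Stopping problems, stopping games, two-mode switching, and problems with several exercise rights all have simple structures.

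**Theorem 1** *Fix a structure, and consider all problems with this structure that satisfy Assumptions 1 through 3. The following are equivalent.*

*(a) The structure is simple.*

*(b) For each $\alpha$ there is a Euclidean seminorm $|\cdot|$ on $\mathbb R^m$, vanishing exactly on multiples of $\mathbf 1$, with this property: for every problem with discount factor $\alpha$, the operator $F$ is a contraction in $(E|Q(x_0)|^2)^{1/2}$.*

*(c) For every problem and every basis, Equation (1) has a unique solution.*

*(d) There is a number $c$ with this property. For all $\alpha$, $B$ and $\epsilon>0$, some statistical query algorithm has window length independent of $K$, has cost $O(K^c)$, and on every $B$-realizable problem returns $\hat Q$ satisfying $[\hat Q-Q^*]_1\le\epsilon$ with probability at least $1/2$.*

The constant hidden in (d) may depend in any way on $\alpha$, $B$ and $\epsilon$. Even with this freedom, an efficient statistical query method exists only where the argument of Tsitsiklis and Van Roy already applies.

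### 3.2 Preliminaries

We write $\delta=(1-\alpha)/2$ and $A=1/\delta$.

**Lemma 1** *Under Assumptions 1 and 2, let $e=q-q'$ and $e'=h(x,q)-h(x,q')$.*

*(a) Each $e'_j$ lies between $\min_{k\in R(j)}e_k$ and $\max_{k\in R(j)}e_k$. In particular, $\operatorname{osc}(e')\le\operatorname{osc}(e)$.*

*(b) If $q\in[-A,A]^m$, then $g(x)+\alpha h(x',q)\in[-A,A]^m$. The operator $F$ has a unique bounded fixed point $Q^*$, and its values lie in this box.*

*(c) Suppose that a seminorm satisfies $\alpha|e'|\le\rho|e|$ for all $x,q,q'$. Then $F$ is $\rho$-Lipschitz in $(E|Q(x_0)|^p)^{1/p}$ for every $p\ge1$.*

**Proof:** Let $c=\max_{k\in R(j)}e_k$. On $R(j)$ we have $q\le q'+c\mathbf 1$, so $e'_j\le c$. The lower bound is symmetric, which proves (a).

It follows that $F$ is an $\alpha$-contraction in the supremum norm. Since $1+\alpha(1+A)\le A$, we obtain (b). Part (c) follows from Jensen's inequality and the fact that $x_1$ has the same law as $x_0$. **q.e.d.**

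The next lemma supplies contracting seminorms whose $p$th powers are polynomials.

**Lemma 2** *Under Assumptions 1 and 2, there are an even integer $p$, a constant $C$, and vectors $a_1,\ldots,a_I$ with $I\le m^2$ and $\|a_i\|_1\le1$, such that $|e|=(\sum_i(a_i\cdot e)^p)^{1/p}$ satisfies*

$$|e|\le\operatorname{osc}(e)\le C|e|,\qquad \alpha|h(x,q)-h(x,q')|\le(1-\delta)|q-q'|. \tag{2}$$

*They depend only on $\alpha$ and the structure, and can be chosen as follows.*

*(a) For any structure, $C=2$, and $p$ is the least positive even integer with $p\ge\delta^{-1}\ln\binom m2$.*

*(b) For a simple structure, $C=4\delta^{2-m}$ and $p=2$.*

**Proof:** Let $e$ and $e'$ be as in Lemma 1. Since $\alpha=1-2\delta\le(1-\delta)^2$, the second part of (2) will follow from $|e'|\le|e|/(1-\delta)$.

(a) Let $a_i\cdot e$ run over the $I=\binom m2$ quantities $(e_j-e_k)/2$ with $j<k$. Then

$$\operatorname{osc}(e)/2\le|e|\le I^{1/p}\operatorname{osc}(e)/2,\qquad I^{1/p}\le\exp(\delta)\le\frac1{1-\delta}\le2.$$

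Both claims now follow from Lemma 1(a).

(b) Group the modes into classes of mutual reachability. Each class is either a single mode or a pair that reaches no other mode. Number the modes so that paired modes are adjacent, and so that each class comes after all other classes that it reaches.

List the differences $e_j-e_{j-1}$ as $\partial_1e,\ldots,\partial_{m-1}e$. Put the differences within pairs first, and the others after them in order of increasing $j$. We claim that

$$|\partial_ie'|\le\sum_{l\le i}|\partial_le|. \tag{3}$$

For a difference within a pair, Lemma 1(a) gives $|\partial_ie'|\le|\partial_ie|$. For any other difference $e_j-e_{j-1}$, both $R(j-1)$ and $R(j)$ lie in the set consisting of $1,\ldots,j$ and the partner of $j$, if there is one. By Lemma 1(a), $|e'_j-e'_{j-1}|$ is at most the oscillation of $e$ on this set. The consecutive differences in the set are listed no later than $e_j-e_{j-1}$. This proves (3).

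Let $a_i\cdot e=\delta^{i-1}\partial_ie/2$. Then $|a_i\cdot e'|\le\sum_{l\le i}\delta^{i-l}|a_l\cdot e|$, and Young's convolution inequality gives $|e'|\le|e|/(1-\delta)$. The first part of (2) follows from $\max_i|\partial_ie|\le\operatorname{osc}(e)\le\sum_i|\partial_ie|$ and $\delta\le1/2$. **q.e.d.**

### 3.3 Proof of Theorem 1

Lemmas 2(b) and 1(c) show that (a) implies (b).

Assume (b). The seminorm can be written as $(\sum_i(a_i\cdot e)^2)^{1/2}$. Since $\Pi$ commutes with each map $Q\mapsto a_i\cdot Q$, it is nonexpansive. Hence $\Pi F$ is a contraction on the finite-dimensional space of functions $\Phi r$, taken modulo those of seminorm zero. This gives (c).

Theorem 2(b) below shows that (a) implies (d), with $c=1$.

Finally, suppose that the structure is not simple. Relabel the modes so that $R(1)$ and $R(2)$ both contain $\{1,2,3\}$. Take the games of Theorem 3 below, and set $g_j=0$ and $h_j(x,q)=q_j$ for $j>3$. These problems have the given structure, and the added modes have value zero. Parts (b) and (c) of Theorem 3 then contradict statements (c) and (d), respectively. **q.e.d.**

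## 4 An Approximation Scheme for Any Structure

Lemma 2(a) gives a contraction for every structure, but least-squares projection can expand distances in that seminorm. We replace it by a step that does not appreciably increase the distance to any function $\Phi r$ with $\|r\|\le B$. The output of this step need not lie in the span of the basis.

The step is a vector-valued form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan, Kim, Singhal and Zhao, 2022). The use of calibration to control convex losses is due to Gopalan, Kalai, Reingold, Sharan and Wieder (2022).

### 4.1 The Approximation Algorithm

Fix $B\ge0$ and $\epsilon\in(0,1)$. Take $p$, $C$ and the vectors $a_i$ from Lemma 2, and set

$$\zeta=\frac{\epsilon\delta}{2C},\qquad \tau=\frac1{6I}\Big(\frac{\zeta}{A+B}\Big)^p,\qquad T=\Big\lceil\frac1\delta\ln\frac{4AC}\epsilon\Big\rceil .$$

Let $f$ be a function with values in $[-A,A]^m$. A *test* for $f$ is a function $w(x)=b_1(x)\cdots b_{p-1}(x)\,a_i$ in which each factor $b_l$ is one of

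$$a_i\cdot f/A,\quad\phi_1,\quad\ldots,\quad\phi_K.$$

There are at most $I(K+1)^{p-1}$ tests, and each satisfies $\|w(x)\|_1\le1$.

Start with $Q_0=0$. To compute $Q_{t+1}$, let $Z=g(x_0)+\alpha h(x_1,Q_t(x_1))$, set $f=0$, and proceed as follows.

1. For every test $w$ for $f$, query the mean of $w(x_0)\cdot(Z-f(x_0))/(2A)$.
2. If some answer exceeds $2\tau$ in absolute value, replace $f$ by $f\pm2A\tau w$, using the sign of that answer. Clip each coordinate to $[-A,A]$ and return to Step 1.
3. Otherwise, set $Q_{t+1}=f$.

The output is $\hat Q=Q_T$. By Lemma 1(b), all queries take values in $[-1,1]$. They use windows of length two.

**Theorem 2** *Under Assumptions 1 through 3, let $\Delta_p=\inf_{\|r\|\le B}[\Phi r-Q^*]_p$.*

*(a) For any structure, with $p=O(\log m/(1-\alpha))$ as in Lemma 2(a),*

$$[\hat Q-Q^*]_p\le\frac{8}{1-\alpha}\Delta_p+\epsilon .$$

*The cost is at most $K^{p-1}\big(m(B+1)/(\epsilon(1-\alpha))\big)^{O(p)}$.*

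*(b) For a simple structure, with the seminorm of Lemma 2(b),*

$$[\hat Q-Q^*]_2\le8\Big(\frac2{1-\alpha}\Big)^{m-1}\Delta_2+\epsilon .$$

*The cost is at most $K\,((B+1)/\epsilon)^{O(1)}(2/(1-\alpha))^{O(m)}$.*

*(c) In a switching problem, the policy that is greedy with respect to $\hat Q$ has value within $[\hat Q-Q^*]_1/(1-\alpha)$ of the optimum.*

Each iterate is stored as a list of updates and evaluated by replaying the list. The arithmetic is therefore polynomial in the stated cost, counting each evaluation of $g$, $h$ or $\phi_k$ as one operation.

### 4.2 Preliminaries

Write $\|Q\|=(E|Q(x_0)|^p)^{1/p}$.

**Lemma 3** *Under Assumptions 1 through 3, the computation of $Q_{t+1}$ makes at most $m/(4\tau^2)$ updates. For every $r$ with $\|r\|\le B$,*

$$\|Q_{t+1}-\Phi r\|\le\|FQ_t-\Phi r\|+\zeta .$$

**Proof:** Let $Y=FQ_t$, so that $Y(x_0)=E[Z\mid x_0]$. All functions below are evaluated at $x_0$.

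An update with step $s=\pm2A\tau$ occurs only when $sE[w\cdot(Y-f)]\ge4A^2\tau^2$. Hence

$$E\|Y-f-sw\|_2^2\le E\|Y-f\|_2^2-4A^2\tau^2 .$$

Clipping does not increase the left-hand side, because $Y$ takes values in the box. Initially $E\|Y-f\|_2^2\le mA^2$, and the bound on the number of updates follows.

At termination, every test satisfies $|E[w\cdot(Y-f)]|\le6A\tau$. Let $e=f-\Phi r$. Then

$$a_i\cdot e=A\,(a_i\cdot f/A)-\sum_k(a_i\cdot r(k))\,\phi_k.$$

So $(a_i\cdot e)^{p-1}a_i$ is a linear combination of tests, with coefficients whose absolute values sum to at most $(A+B)^{p-1}$. Using this and Hölder's inequality,

$$\begin{aligned}\|e\|^p&=\sum_iE\big[(a_i\cdot e)^{p-1}a_i\cdot(f-Y)\big]+\sum_iE\big[(a_i\cdot e)^{p-1}a_i\cdot(Y-\Phi r)\big]\\&\le\zeta^p+\|e\|^{p-1}\|Y-\Phi r\|.\end{aligned}$$

If $\|e\|\le\zeta$, the claim holds. Otherwise, divide by $\|e\|^{p-1}$. **q.e.d.**

### 4.3 Proof of Theorem 2

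By Lemmas 1(c) and 2, $F$ is $(1-\delta)$-Lipschitz in $\|\cdot\|$. Lemma 3 and two uses of the triangle inequality give

$$\|Q_{t+1}-Q^*\|\le(1-\delta)\|Q_t-Q^*\|+2\|\Phi r-Q^*\|+\zeta .$$

By (2), $\|Q_0-Q^*\|\le2A$, and the infimum of $\|\Phi r-Q^*\|$ over $\|r\|\le B$ is at most $\Delta_p$. Therefore

$$[\hat Q-Q^*]_p\le C\Big(2A(1-\delta)^T+\frac{2\Delta_p+\zeta}{\delta}\Big)\le\frac{2C}\delta\Delta_p+\epsilon .$$

The number of queries is at most $T(1+m/(4\tau^2))I(K+1)^{p-1}$. Substituting the values from Lemma 2 proves (a) and (b).

For (c), suppose that the policy moves from $j_t$ to $k_t$ at time $t$. Telescoping the equation $Q^*=FQ^*$ shows that its loss equals

$$\sum_t\alpha^tE\Big[h_{j_t}(x_t,Q^*(x_t))-Q^*_{k_t}(x_t)+c_{j_tk_t}(x_t)\Big].$$

For a greedy choice, the bracket is at most $\operatorname{osc}(\hat Q(x_t)-Q^*(x_t))$. Each $x_t$ has the stationary law, whatever the policy does, and (c) follows. **q.e.d.**

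## 5 A Lower Bound for Three Modes

### 5.1 Main Result

**Theorem 3** *For every integer $D\ge2$ there is an $\alpha_D<1$ with the following property. For each $\alpha\in(\alpha_D,1)$ there is an $\epsilon>0$ and, for all large $K$, a family of three-mode problems with $K$ basis functions. Its members satisfy Assumptions 1 through 3, differ only in their transition kernels, and have these properties.*

*(a) Each chain is finite and irreducible, with mixing time bounded independently of $K$. The basis functions are orthogonal, and each problem is $3$-realizable.*

*(b) For each problem, Equation (1) has at least two solutions.*

*(c) Suppose that a statistical query algorithm has window length $o(\log K)$, and that on every member it returns $\hat Q$ satisfying $[\hat Q-Q^*]_1\le\epsilon$ with probability at least $1/2$. Then its cost is at least $K^D$ for all large $K$.*

*The family can be taken to consist of switching problems. In that case (c) also holds for algorithms that need only return a policy, possibly history-dependent, whose value is within $\epsilon$ of the optimum.*

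*The family can instead be taken to consist of zero-sum games in which mode 3 is absorbing and earns nothing. In that case $Q^*$ itself has the form $\Phi r$.*

The idea is to make the effect of the decisions look, to every polynomial of degree $D$, like an expansion of the value differences. This apparent expansion offsets the discounting. Nonzero values can then be sustained by rewards that no such polynomial detects.

The general scheme of hiding a moment-matched distribution among many coordinates follows Diakonikolas et al. (2017) and Feldman et al. (2018). The orthogonality argument goes back to Blum et al. (1994). The step specific to dynamic programming is Lemma 4.

### 5.2 Preliminaries

We describe $q\in\mathbb R^3$, modulo constants, by $d=(q_1-q_3,\,q_2-q_3)\in\mathbb R^2$, and we put $d_3=0$. Raising $q_j$ moves $d$ in the direction $u_j$, where

$$u_1=(1,0),\qquad u_2=(0,1),\qquad u_3=(-1,-1).$$

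An *offer* with fee $c>0$ is a decision operator that changes only one coordinate.

- An offer of type $s=(j,+)$ lets the maximizer leave mode $j$, so that $h_j(q)=\max\{q_j,\max_kq_k-c\}$. Put $\gamma_s(d)=\max_kd_k-d_j$ and $u_s=u_j$.
- An offer of type $s=(j,-)$ lets the minimizer leave mode $j$, so that $h_j(q)=\min\{q_j,\min_kq_k+c\}$. Put $\gamma_s(d)=d_j-\min_kd_k$ and $u_s=-u_j$.

In both cases, the offer maps $d$ to $d+(\gamma_s(d)-c)^+u_s$. For switching problems we allow the types $(1,+)$, $(2,+)$ and $(3,+)$. For games we allow $(1,\pm)$ and $(2,\pm)$.

Suppose that offer $i$, with type $s_i$ and fee $c_i$, is drawn with probability $\lambda_i>0$. The mean displacement of $d$ is then

$$V(d)=\sum_{i=1}^N\lambda_i(\gamma_{s_i}(d)-c_i)^+u_{s_i}. \tag{4}$$

Let $\mathcal P_D$ be the space of polynomial maps $w:\mathbb R^2\to\mathbb R^2$ of degree at most $D$. A family of linear functionals on $\mathcal P_D$ *spans positively* if every linear functional is a finite nonnegative combination of its members.

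By separation, this holds if and only if no nonzero $w$ makes all the members nonnegative. For a finite family, the property survives positive rescaling. It also survives small perturbations, by compactness of the unit sphere.

**Lemma 4** *For either set of allowed types and any $c_0>0$, there are a field $V$ of the form (4) and points $z_1,\ldots,z_N$ such that $V$ vanishes on $[-c_0,c_0]^2$ and the functionals $w\mapsto V(z_i)\cdot w(z_i)$ span positively.*

**Proof:** For each allowed type $s$, consider the open cone $O_s=\{d:\gamma_s(d)>0\}$. Choose an infinite sequence of types $s_i$ and unit vectors $\hat z_i\in O_{s_i}$. Do this so that, for each $s$, every unit vector in $O_s$ is a limit of $\hat z_i$ along a subsequence with $s_i=s$.

Next choose $c_i$, and a positive multiple $z_i$ of $\hat z_i$, recursively so that

$$\gamma_{s_i}(z_i)>c_i\ge2\max\{c_0,\ i,\ \|z_1\|_\infty,\ldots,\|z_{i-1}\|_\infty\}.$$

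This is possible because $\gamma_s$ is positively homogeneous. Since $\gamma_s(d)\le2\|d\|_\infty$, we have $\|z_i\|_\infty\to\infty$. For the same reason, offer $i$ has no effect on the square $[-c_0,c_0]^2$ or at any earlier point.

We claim that the functionals $w\mapsto u_{s_i}\cdot w(z_i)$ span positively. If not, some nonzero $w$ makes them all nonnegative. Let $\bar w\ne0$ be its homogeneous part of highest degree, say $k$. Dividing by $\|z_i\|_2^k$ and passing to limits gives

$$u_s\cdot\bar w\ge0\ \text{ on }O_s,\quad\text{for every allowed type }s .$$

Write $\bar w_j=u_j\cdot\bar w$. Let $W_j$ be the set where $d_j$ lies strictly between the other two of $d_1,d_2,d_3$. This set is open and nonempty, and $W_j=-W_j$.

*Games.* For $j=1,2$, the set $W_j$ lies in both $O_{(j,+)}$ and $O_{(j,-)}$. So the polynomial $\bar w_j$ vanishes on $W_j$, and hence everywhere.

*Switching, $k$ odd.* The odd polynomial $\bar w_j$ is nonnegative on the symmetric set $W_j$. So it vanishes there, and hence everywhere.

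*Switching, $k$ even.* For every $d\ne0$, at least one of $d$ and $-d$ lies in $O_{(j,+)}$. So each $\bar w_j$ is nonnegative everywhere. Since $\bar w_1+\bar w_2+\bar w_3=0$, all three vanish.

In every case $\bar w=0$, a contradiction, and the claim follows. A basis of the dual space and its negatives can be represented using finitely many of the functionals. Hence the first $N$ of them span positively, for some $N$.

Finally, take $\lambda_i$ proportional to $t^i$ for $i\le N$. At $z_i$, the later offers have no effect, and the earlier ones have vanishing relative weight as $t\to\infty$. Hence $V(z_i)/\lambda_i$ tends to a positive multiple of $u_{s_i}$. Any sufficiently large $t$ proves the lemma. **q.e.d.**

The proof needs a mode whose value lies strictly between two others. With two modes, every offer moves the scalar difference toward zero, and $w(d)=-d$ prevents positive spanning. This is the inequality behind the Hilbert space theory.

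We now transfer the construction to a cube. Let $U$ be the uniform law on $\{-1,1\}^{2L}$, and define

$$\xi(\omega)=L^{-1/2}\big(\omega_1+\cdots+\omega_L,\ \omega_{L+1}+\cdots+\omega_{2L}\big).$$

**Lemma 5** *For either set of allowed types, there are a field $V$ of the form (4), an integer $L>D$, a number $\kappa>0$, and a probability law $\mu\ge\kappa U$ with the following property. For every product $\chi$ of at most $D$ coordinates of $\omega$,*

$$E_\mu[\chi]=E_U[\chi],\qquad E_\mu\big[(V(\xi)-\kappa\xi)\,\chi\big]=0. \tag{5}$$

**Proof:** The Gaussian quadrature rule with $D+2$ nodes for the standard normal law has positive weights. Choose $c_0$ larger than the absolute values of its nodes, and apply Lemma 4.

For large $L$, move each $z_i$ to a nearest point in the range of $\xi$. Since $V$ is continuous, positive spanning is preserved. Likewise, move the quadrature nodes to nearest points $t_0,\ldots,t_{D+1}$ in the range of $\xi_1$, and let $\psi_0,\ldots,\psi_{D+1}$ be their Lagrange polynomials.

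As $L\to\infty$, the moments of $\xi_1$ under $U$ converge to the normal moments. Hence the numbers $E_U[\psi_a(\xi_1)]$ converge to the quadrature weights. Fix $L>D$ so large that they are all positive and all the $t_a$ lie in $[-c_0,c_0]$.

For a finitely supported measure $\nu$ on $\mathbb R^2$, let $\tilde\nu$ be the signed measure that puts mass $\int\psi_a(d_1)\psi_b(d_2)\,d\nu$ at the grid point $(t_a,t_b)$. By interpolation, $\tilde\nu$ and $\nu$ have the same moments up to degree $D+1$. Let $\beta$ be the law of $\xi$ under $U$. Then $\tilde\beta$ has positive mass at every grid point.

By positive spanning, there is a nonnegative measure $\nu$ on $\{z_1,\ldots,z_N\}$ such that

$$\int V\cdot w\,d\nu=E_U\big[(\xi-V(\xi))\cdot w(\xi)\big]\qquad\text{for all }w\in\mathcal P_D .$$

Define

$$\bar\mu=(1-\kappa)\tilde\beta+\kappa(\beta+\nu-\tilde\nu).$$

For small $\kappa>0$, this is a probability law with $\bar\mu\ge\kappa\beta$. It has the same moments as $\beta$ up to degree $D+1$.

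Let $\mu$ be the law obtained by drawing $\xi$ from $\bar\mu$ and then drawing $\omega$ uniformly given $\xi$. Since $V$ vanishes on the grid, every $w\in\mathcal P_D$ satisfies

$$E_\mu[V(\xi)\cdot w(\xi)]=\kappa E_U[\xi\cdot w(\xi)]=\kappa E_\mu[\xi\cdot w(\xi)].$$

Finally, $E_\mu[\chi\mid\xi]=E_U[\chi\mid\xi]$ is the average of $\chi$ over permutations within the two blocks. This average is a polynomial in $\xi$ of degree at most $D$ (Minsky and Papert, 1969). Both identities in (5) follow. **q.e.d.**

### 5.3 Proof of Theorem 3

**The problems.** Take $V$, $L$, $\kappa$ and $\mu$ from Lemma 5, and let $\alpha_D=1/(1+\kappa)$. Given $\alpha>\alpha_D$, define $\theta\in(0,1)$ by

$$\alpha(1-\theta)(1+\kappa)=1.$$

Put

$$b(\omega)=\sigma\,\frac{1-\theta}{\theta}\,\big(\kappa\xi-V(\xi)\big),$$

where $\sigma>0$ is so small that $\|b(\omega)\|_1\le1/2$ for all $\omega$, and $2\sigma\sqrt L\le1$. None of these quantities depends on $K$.

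Let $n=K-2$, and let $S$ be a list of $2L$ distinct indices from $\{1,\ldots,n\}$. Let $\mu_S$ be the law of $v\in\{-1,1\}^n$ under which the subvector $v_S$ has law $\mu$ and the other coordinates are independent and uniform.

The chain has *waiting states* $(v,i)$, with $1\le i\le N$, and *payment states* $y\in\{-1,1\}^2$. It moves as follows.

- From $(v,i)$, with probability $1-\theta$, it moves to $(v,i')$, where $i'$ is drawn from $\lambda$.
- From $(v,i)$, with probability $\theta$, it moves to a payment state, choosing $y$ with probability $(1+y\cdot b(v_S))/4$. The mean of $y$ is then $b(v_S)$.
- From a payment state, it moves to a waiting state drawn from $\mu_S\times\lambda$.

At $(v,i)$ the reward is zero, and $h$ is the offer of type $s_i$ with fee $\sigma c_i$. At $y$ the reward is $(y_1,y_2,0)$, and $h$ is the identity, so that no switch is possible. The vector of basis functions is $(v,0,0)$ at $(v,i)$, and $(0,\ldots,0,y)$ at $y$. Only the transition kernel depends on $S$.

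**Part (a).** The chain is irreducible. Its two-step law from any state dominates $\min\{\theta,1-\theta\}(\mu_S\times\lambda)$, which bounds the mixing time. The stationary law gives the waiting states mass $1/(1+\theta)$, distributed as $\mu_S\times\lambda$. By (5), the coordinates of $v$ are pairwise independent and uniform, and $y$ is uniform. So the basis is orthogonal.

We claim that the differences of $Q^*$ are

$$d^*(v,i)=\sigma\xi(v_S),\qquad d^*(y)=y .$$

The operator $F$ acts on differences, and by Lemma 1(a) it is a contraction for $\sup_x\operatorname{osc}$. It therefore suffices to check that $d^*$ is fixed. At a waiting state its image is

$$\alpha\big[(1-\theta)\sigma(\xi+V(\xi))+\theta b\big]=\alpha(1-\theta)(1+\kappa)\sigma\xi=\sigma\xi .$$

At a payment state its image is $y+\alpha\sigma E_\mu[\xi+V(\xi)]$, which equals $y$ by (5). This proves the claim.

We have $(d^*,0)=\Phi r$ with $\|r\|=2\sigma\sqrt L+2\le3$. In the games, $Q_3^*=0$, so $Q^*=\Phi r$.

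**Part (b).** The weights just found solve (1). Now consider the function in the span that equals $0$ at waiting states and $(y,0)$ at payment states. Its image under $F$ equals $\alpha\theta(b(v_S),0)$ at waiting states and $(y,0)$ at payment states. By (5), $b(v_S)$ is orthogonal to every coordinate of $v$. The function is therefore a second solution of (1).

**Part (c).** Consider a reference chain, defined in the same way but with $v$ and $y$ independent and uniform. Write $E_0$ for expectations under the reference chain, and $E_S$ for those under the chain with list $S$.

Each cycle of waiting states followed by a payment carries one pair $(v,y)$. Its density with respect to the uniform law is

$$\Lambda_S(v,y)=\frac{\mu(v_S)}{U(v_S)}\,\big(1+y\cdot b(v_S)\big).$$

By (5), every monomial in the multilinear expansion of $\Lambda_S-1$ contains more than $D$ coordinates of $v$, all of them in $S$. Consequently, if $S$ and $S'$ share at most $D$ indices, then $\Lambda_S\Lambda_{S'}$ has mean one under the uniform law. The mean of $\Lambda_S^2$ is a constant $C_0$ that depends on neither $S$ nor $n$.

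We use the polynomial design of Nisan and Wigderson (1994). For large $n$, choose a prime $n_0\ge2L$ between $n/(4L)$ and $n/(2L)$. Identify $2Ln_0$ of the indices with $\{1,\ldots,2L\}\times\mathbb F_{n_0}$. Let $\mathcal S$ consist of the graphs, on $\{1,\ldots,2L\}$, of the polynomials of degree at most $D$ over $\mathbb F_{n_0}$. Any two members share at most $D$ indices, and

$$|\mathcal S|\ge(n/(4L))^{D+1}.$$

Our family consists of the problems with $S\in\mathcal S$.

The pairs belonging to different cycles are independent. The payment times and offer indices are independent of the pairs, and have the same law in all the chains. A stationary window of length $\ell$ is thus a function of $\ell$ independent pairs and of randomness that does not involve $S$.

The functions $\Lambda_S^{\otimes\ell}-1$, for $S\in\mathcal S$, are orthogonal and have squared norms at most $C_0^\ell$. Average a query $f$ over the extra randomness and apply Bessel's inequality. This gives

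$$\sum_{S\in\mathcal S}(E_Sf-E_0f)^2\le C_0^{\ell}\qquad\text{whenever }|f|\le1. \tag{6}$$

Answer each query with $E_0f$ when this is within $\tau$ of the truth, and exactly otherwise. Fix the random bits of the algorithm, and consider the run in which every answer is $E_0f$. By (6), all but $MC_0^\ell/\tau^2$ members of the family produce this same run.

We show below that, for a suitable $\epsilon$, any one output is correct for at most $C_1$ members, where $C_1$ does not depend on $n$. Averaging over the random bits then gives

$$\frac{M}{\tau^2}\,C_0^\ell+C_1\ge\frac{|\mathcal S|}2 .$$

Since $C_0^\ell=K^{o(1)}$, the cost exceeds $K^D$ for large $K$. It remains to find $\epsilon$ and $C_1$ for each kind of output.

*Estimates.* Let $\hat d$ denote the differences of $\hat Q$. The waiting states have stationary mass at least $1/2$, and $\mu\ge\kappa U$. So if $[\hat Q-Q^*]_1\le\epsilon$ for the member $S$, then

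$$E\|\hat d(v,i)-\sigma\xi(v_S)\|_\infty\le2\epsilon/\kappa,$$

where $v$ is uniform and $i$ has law $\lambda$.

For $S\ne S'$, some component of $\xi(v_S)-\xi(v_{S'})$ is a linear form with a coefficient $\pm L^{-1/2}$. Its mean absolute value is therefore at least $L^{-1/2}$. If $\epsilon<\kappa\sigma/(4\sqrt L)$, an estimate is correct for at most one member.

*Policies in the switching problems.* We may disregard policies that pay an infinite fee with positive probability, since all the chains have the same support. The net reward per period is then bounded by a constant independent of $n$.

Under the reference chain, every policy has value at most zero. Indeed, fees are nonnegative, no switch is possible at a payment state, and $y$ has mean zero given the past.

Under any member of the family, the optimal value is a positive constant. To see this, let $\bar Q(x)$ be the average of the coordinates of $Q^*(x)$. Let $\Gamma(x)$ be the average of the coordinates of $h(x,Q^*(x))-Q^*(x)$. Rewards have stationary mean zero, so $E_S\bar Q=\alpha E_S[\bar Q+\Gamma]$. The optimal value is thus

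$$E_S[\bar Q+\Gamma]=\frac{E_S\Gamma}{1-\alpha}.$$

Here $\Gamma(v,i)=\sigma(\gamma_{s_i}(\xi(v_S))-c_i)^+/3$ and $\Gamma(y)=0$. Taking $\chi=\omega_1$ in (5) shows that $V(\xi)$ is not almost surely zero. The optimal value is therefore a number $4\epsilon_1>0$ that depends on neither $S$ nor $n$.

Choose a constant $\ell_1$ such that truncating any policy's return after $\ell_1$ periods changes it by at most $\epsilon_1$. Average the truncated return over the initial mode and any randomization in the policy. The result is a function $f$ of a window of length $\ell_1$, bounded independently of $n$, with $E_0f\le\epsilon_1$.

If the policy is within $\epsilon_1$ of optimal for $S$, then $E_Sf\ge2\epsilon_1$. By (6), this can happen for only a bounded number of members. Taking $\epsilon\le\epsilon_1$ as well completes the proof. **q.e.d.**

### 5.4 On the Scope of the Lower Bound

The obstacle is computational. The family has polynomially many members, and their pair distributions are separated by a constant in total variation. An exhaustive search can therefore identify $S$ from $O(\log K)$ cycles. A single query may perform unlimited computation on its window, so some restriction on the window length is necessary.

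We have not proved a lower bound for unrestricted algorithms. A trajectory can be assembled from independent pairs $(v,y)$, so such an algorithm would have to find a hidden set of coordinates from noisy samples in which no $D$ coordinates carry information. The theorem also does not cover simulators that can be restarted from a chosen state, as in the nested method of Chen and Goldberg (2026).

## 6 Conclusion

For bounded discounted problems with an uncontrolled stationary state, the Hilbert space argument for optimal stopping extends exactly to the simple structures. On every other structure, with games admitted, no statistical query method on short windows keeps a bounded exponent as the discount factor approaches one. An error bound based only on the fit to $Q^*$ remains available through calibration, at a cost that is polynomial for each fixed discount factor and number of modes.

Two questions remain. First, our proof gives no rate at which the best exponent for three modes diverges, while Theorem 2 bounds it by $O(1/(1-\alpha))$. Second, our lower bound for a single controller uses a basis that represents only value differences. We do not know whether three modes remain hard for a single controller when the basis also represents the part of the value common to all modes.
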